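\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true}
\usepackage[nameinlink]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bias}{\mathsf{bias}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Kernel Density Estimation Bias under Minimal Bandwidth Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{KDE Bias under Minimal Bandwidth Balance}
\institute{}
\maketitle

\begin{abstract}
The bias formula for kernel density estimators is usually stated for classically smooth densities, and for bandwidth matrices whose eigenvalues are all of one magnitude. We ask how much of this balance is needed when the density has only $k\geqslant 2$ weak derivatives in $L^q(\R^d)$, the bandwidth may be rotated freely, and the formula is wanted at almost every point.

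The answer is an explicit function $\Lambda(h)$ of the largest singular values of the bandwidth $h$. We prove two matching bounds:
\begin{enumerate}[(a)]
\item whenever $\Lambda(h)\to\infty$, no improvement on the rate $\|h\|^k\Lambda(h)$ is possible, because some density violates it almost everywhere;
\item for every such density the remainder in the bias formula is $o(\|h\|^k\Lambda(h))$ almost everywhere. A radial kernel needs only a finite $k$-th moment for this, and no pointwise decay.
\end{enumerate}
For a square integrable Hessian, the classical formula needs no balance at all exactly when $d\leqslant 5$. In higher dimensions the four smallest eigenvalues are free and all the others must be comparable. The main tool is an endpoint maximal inequality of Nikodym type that covers all scales and all shapes at once.
\end{abstract}

\section{Introduction}

\subsection{Kernel Density Estimation}

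\paragraph{The estimator and its bias}
Let $X_1,\ldots,X_n$ be independent samples from a density $f$ on $\R^d$, $d\geqslant2$. For an invertible matrix $h$ put $K_h(u)=|h|^{-1}K(h^{-1}u)$, where $|h|$ is the absolute value of the determinant. The estimator $\hat f(x)=n^{-1}\sum_iK_h(x-X_i)$ has the bias
\begin{align*}
\bias_f(x,h)=K_h\star f(x)-f(x)=\int K(u)f(x-hu)\dd u-f(x).
\end{align*}
Throughout, $K$ is a kernel of order $k\geqslant 2$: it has integral one and its moments of degrees $1,\ldots,k-1$ vanish. We also assume that
\begin{align}\label{eq:kernel}
|K(u)|\leqslant\psi(|u|),\qquad \mu_\psi:=\int(1+|u|^k)\,\psi(|u|)\dd u<\infty
\end{align}
for some Borel function $\psi$, which need not be monotone or bounded. The classical bias formula says that, as the spectral norm $\|h\|$ tends to zero,
\begin{align}\label{eq:classical}
\bias_f(x,h)=\mu_k(x,h)+o(\|h\|^k),
\end{align}
where $\mu_k(x,h)=\frac{(-1)^k}{k!}\int K(u)D^kf(x)(hu,\ldots,hu)\dd u$.

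\paragraph{Densities with weak derivatives}
The term $\mu_k$ is defined at almost every $x$ as soon as $f$ belongs to the Sobolev space $W^{k,q}=W^{k,q}(\R^d)$, $1\leqslant q<\infty$. The case $k=q=2$ is the natural setting for the integrated squared error. A Sobolev density may, however, be unbounded on every open set. A thin kernel placed at $x$ can then be aimed at a nearby singularity, and this matters when the orientation of $h$ varies with the point, as in balloon estimators~\cite{TS}. How thin may the kernel be before \eqref{eq:classical} breaks down on a set of positive measure?

\paragraph{Measuring imbalance}
Let $\|h\|=s_1\geqslant\ldots\geqslant s_d>0$ be the singular values of $h$, which are its eigenvalues if $h$ is positive definite. Put
\begin{align*}
t=d+1-(k+1)q,\qquad \nu=\lfloor t\rfloor ,
\end{align*}
and note that $t\leqslant d-2$. If $t<1$ we set $\Lambda(h)=1$. If $t\geqslant1$, let
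$\phi^t(h)=s_1\cdots s_\nu\, s_{\nu+1}^{t-\nu}$
be Falconer's singular value function~\cite{Falconer}, and set
\begin{align}\label{eq:Lambda}
\Lambda(h)=\left(\frac{\|h\|^t}{\phi^t(h)}\right)^{1/q}L(h)^{1-1/q},\quad
L(h)=\begin{cases}1+\log(s_\nu/s_{\nu+1})& t\in\mathbb{Z},\\ 1& t\notin\mathbb{Z}.\end{cases}
\end{align}
Always $\Lambda\geqslant1$, and $\Lambda$ is unchanged by rescaling or rotating $h$. For $k=q=2$ we have $t=d-5$, so that $\Lambda=1$ for $d\leqslant 5$, while
\begin{align*}
\Lambda(h)^2=1+\log\frac{s_1}{s_2}\quad(d=6),\qquad
\Lambda(h)^2=\frac{s_1}{s_2}\Big(1+\log\frac{s_2}{s_3}\Big)\quad(d=7).
\end{align*}

\subsection{Contribution of this paper}

Our starting point is the work of Skorski~\cite{Skorski}. He studies the bias at one fixed point, near which $D^kf$ is bounded, and shows that the decay of the kernel has to be traded against the ratio $\|h\|^d/|h|$. He also suggests that weaker differentiability might suffice. The results we know of in that direction are the following.
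\begin{itemize}
\item The textbook formula assumes continuous derivatives and a bounded ratio of eigenvalues~\cite{WJ}. Weak Hessians are treated in~\cite{KL}, for Lipschitz gradients and scalar bandwidths. Diagonal bandwidths are controlled by the strong maximal function~\cite{GL}, which does not allow rotations.
\item By a theorem of Calder\'on and Zygmund~\cite{CZ}, Sobolev functions have Taylor expansions in the mean over balls almost everywhere; see~\cite{CC} for sharp forms. This gives \eqref{eq:classical} for balanced $h$ and bounded kernels of compact support. Adding the Sobolev embedding frees the $j$ smallest singular values if $j<kq$ (or $j\leqslant k$, when $q=1$).
\item Maximal averages over thin sets of one fixed shape are estimated in~\cite{CDR} for tubes, up to a small loss in the eccentricity, and in~\cite{DPP} for plates, sharply in $L^2$. Estimates of this kind can handle the range $t<1$, where there is room to spare. Summing them over all shapes does not give the exact rate for $t\geqslant1$.
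\end{itemize}
We show that the almost everywhere remainder is $o(\|h\|^k\Lambda(h))$ (\Cref{thm:upper}), and that this is optimal for every sequence of shapes along which $\Lambda\to\infty$, logarithm included (\Cref{thm:lower}). For $q>1$ it follows that the $j$ smallest singular values are free exactly when $j<(k+1)q-1$. Neither the question nor this answer seems to have appeared before.

\section{Results}

\subsection{Necessary balance of the bandwidth}

In the construction below the density concentrates near small discs of dimension $\nu-1$. Any point lies on a $\nu$-plane containing such a disc, so the $\nu$ longest axes of the kernel can always be turned to cover it. This configuration is familiar from Nikodym maximal operators (compare~\cite{DPP}), and the gluing by random translations follows Stein~\cite{Stein}. The kernel may change sign.

\begin{theorem}[Lower bound in terms of singular values]\label{thm:lower}
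Let $h_n\to0$ with $\Lambda(h_n)\to\infty$, and let $0<\varepsilon_n\to0$. There are finite sets of rotations $\mathcal U_n\subset SO(d)$ and a density $f\in W^{k,q}$ such that
\begin{align}\label{eq:lower}
\limsup_{n\to\infty}\ \max_{U\in\mathcal U_n}\frac{|\bias_f(x,Uh_n)|}{\varepsilon_n\|h_n\|^k\Lambda(h_n)}=\infty\quad\text{for almost every }x\in\R^d.
\end{align}
\end{theorem}

\begin{proof}
The assumption forces $t\geqslant1$ and $s_{\nu+1}(h_n)/s_1(h_n)\to0$. Constants in this proof depend only on $K,\psi,d,k,q$.

\emph{Step 1: one bump.} Let $\|h\|=1$ and let $\delta=s_{\nu+1}$ be small enough. We construct $0\leqslant\varphi\in C_c^\infty$, a set $F$ of measure $|F|\geqslant c>0$ and a finite set $\mathcal U\subset SO(d)$ with
\begin{align}\label{eq:bump}
\|D^k\varphi\|_q\leqslant C/\Lambda(h),\qquad \max_{U\in\mathcal U}\bias_\varphi(x,Uh)\geqslant c\quad(x\in F).
\end{align}
Both $F$ and the support of $\varphi$ will lie in a fixed cube $(-C_2,C_2)^d$.

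Choose coordinates in which $h=\diag(s_1,\ldots,s_d)O$ with $O$ orthogonal. Take $R\geqslant1$ with $\int_{|u|>R}|K|\leqslant\frac12$ and put $A=2dR$. Let $J=1$ if $t\notin\mathbb Z$, and $J=1+\lfloor\frac12\log_2(s_\nu/s_{\nu+1})\rfloor$ otherwise, so that $J$ is comparable to $L(h)$. The widths $w_j=2^jA\delta$, $0\leqslant j<J$, satisfy $A\delta\leqslant w_j\leqslant A\min(s_\nu,\sqrt\delta)$. Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\leqslant\chi\leqslant\mathbf 1_{[-2,2]}$ and define
\begin{align*}
\varphi=\frac1J\sum_{j<J}\varphi_{w_j},\qquad
\varphi_w(y)=\frac1w\,\chi\Big(\frac{y_1}{w}\Big)\prod_{i=2}^d\chi\Big(\frac{y_i}{\max(w,As_i)}\Big).
\end{align*}
For $w=w_j$, the $k$-th derivatives of $\varphi_w$ are $O(w^{-k-1})$ and are supported in a box of volume $O(s_1\cdots s_\nu w^{d-\nu+1})$. A sum of distinct numbers $w_j^{-k-1}$ is at most twice its largest term. Since $d-\nu+1-(k+1)q=t-\nu$, we get
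\begin{align*}
\|D^k\varphi\|_q^q\leqslant CJ^{-q}s_1\cdots s_\nu\sum_{j<J}w_j^{t-\nu}\leqslant CJ^{1-q}\phi^t(h)\leqslant C\Lambda(h)^{-q}.
\end{align*}

Next we aim the kernel. Let $\xi=(1,\xi_2,\ldots,\xi_d)$ with $|\xi_i|\leqslant\frac14$ for $i\geqslant 2$, and let $X$ be the matrix with columns $\xi,e_2,\ldots,e_d$. The Gram--Schmidt process gives a rotation $U_\xi=XT$, where $T$ is upper triangular, $T_{11}=1/|\xi|$ and $\|T\|=\|X^{-1}\|\leqslant d$. Hence
\begin{align*}
U_\xi hu=\ell(u)\xi+z(u),\qquad z_1(u)=0,\qquad |z_i(u)|\leqslant ds_i|u|,
\end{align*}
where the linear form $\ell(u)=(Thu)_1$ has norm in $[1/d,d]$. If $|u|\leqslant R$ and $|\sigma|\leqslant2w$, then for $i\geqslant2$ the $i$-th coordinate of $\sigma\xi-z(u)$ is at most $\frac12w+\frac12As_i$ in absolute value, so the corresponding factor of $\varphi_w$ equals one. With $\zeta(\sigma)=J^{-1}\sum_jw_j^{-1}\chi(\sigma/w_j)$ we therefore have, for all real $\tau$,
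\begin{align}\label{eq:aim}
0\leqslant\varphi(\tau\xi-U_\xi hu)\leqslant\zeta(\tau-\ell(u)),\quad\text{with equality if }|u|\leqslant R.
\end{align}
Let $H(\tau)=K_{U_\xi h}\star\varphi(\tau\xi)$. As $2\leqslant\int\zeta\leqslant4$, integrating \eqref{eq:aim} in $\tau$ gives
\begin{align*}
\int H\geqslant\Big(1-\int_{|u|>R}|K|\Big)\int\zeta\geqslant1.
\end{align*}
Also by \eqref{eq:aim}, $|H|\leqslant\zeta\star\Psi$, where $\Psi$ is the one-dimensional marginal of $\psi(|u|)$, dilated by the factor $\|\ell\|\in[1/d,d]$ with its integral preserved. If $2A\sqrt\delta\leqslant1$ then $\zeta$ is supported in $[-1,1]$. So there are $C_1,c_1>0$, independent of $h$ and $\xi$, such that
\begin{align*}
\int_{|\tau|>C_1}|H|\leqslant\tfrac14,\qquad \int_E|H|\leqslant\tfrac14\ \text{ if }|E|\leqslant3c_1,\qquad 2C_1c_1\leqslant\tfrac14 .
\end{align*}
The set $E_\xi=\{\tau:c_1\leqslant|\tau|\leqslant C_1,\ H(\tau)>c_1\}$ then has measure at least $c_1$, since otherwise $\int H\leqslant\frac34$. If $2A\sqrt\delta<c_1$, then $\varphi(\tau\xi)=0$ for $\tau\in E_\xi$.

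The map $U\mapsto K_{Uh}\star\varphi$ is continuous in the uniform norm. Choose a finite $\mathcal U$ whose image is a $c_1/2$-net in its range, and let $F$ consist of all $|x|\leqslant dC_1$ with $\max_{U\in\mathcal U}\bias_\varphi(x,Uh)\geqslant c_1/2$. This set contains every $\tau\xi$ with $\tau\in E_\xi$. Hence $|F|\geqslant2^{1-d}c_1^d$, which proves \eqref{eq:bump}.

\emph{Step 2: gluing.} Write $r_n=\|h_n\|$ and $\Lambda_n=\Lambda(h_n)$. Increasing $\varepsilon_n$ and passing to a subsequence, we may assume that $\varepsilon_n\Lambda_n\geqslant1$, $r_n\leqslant1$ and $\sum_nn^d\sqrt{\varepsilon_n}<\infty$, and that Step 1 applies to $h_n/r_n$. Call its output $\varphi^{(n)},F_n,\mathcal U_n$. Put $a_n=\sqrt{\varepsilon_n}\,r_n^k\Lambda_n$ and
\begin{align*}
f=\sum_nf_n,\qquad f_n(y)=a_n\sum_z\omega_{n,z}\,\varphi^{(n)}\Big(\frac{y-y_n-z}{r_n}\Big).
\end{align*}
Here $z$ runs over $2C_2r_n\mathbb Z^d\cap[-n,n]^d$, the shift $y_n$ is uniform in $[-C_2r_n,C_2r_n]^d$, the $\omega_{n,z}$ are uniform in $\{0,1\}$, and all these variables are independent.

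The $O((n/r_n)^d)$ terms of $f_n$ have disjoint supports of bounded diameter. By \eqref{eq:bump} and Poincar\'e's inequality, each has $W^{k,q}$ norm $O(\sqrt{\varepsilon_n}\,r_n^{d/q})$. Thus $\|f_n\|_{W^{k,q}}+\|f_n\|_1\leqslant Cn^d\sqrt{\varepsilon_n}$, and $0\leqslant f\in W^{k,q}\cap L^1$ for every outcome. By Fubini's theorem, for almost every $x$ the series for $f(x)$ and for all $K_{Uh_n}\star f(x)$, $U\in\mathcal U_n$, converge absolutely with probability one. Fix such an $x$.

For large $n$, with probability at least $c'=c(2C_2)^{-d}$ we have $x\in y_n+z+r_nF_n$ for one of the $z$. In that case flipping $\omega_{n,z}$ changes $\bias_f(x,Uh_n)$ by at least $ca_n$ for some $U\in\mathcal U_n$. So the event $\max_{U\in\mathcal U_n}|\bias_f(x,Uh_n)|\geqslant ca_n/2$ has probability at least $c'/2$. It therefore occurs infinitely often with probability at least $c'/2$, and then the upper limit in \eqref{eq:lower} is infinite.

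Each $f_i$ lies in $C_c^\infty$, so its bias is $O(\|h\|^k)$. Since $\varepsilon_n\Lambda_n\geqslant1$, finitely many $f_i$ cannot affect whether the upper limit is infinite. By Kolmogorov's zero--one law it is infinite almost surely. Fubini's theorem gives one outcome for which this holds at almost every $x$, and we divide that $f$ by its integral. \qed
\end{proof}

\begin{remark}
Listing the sets $\mathcal U_nh_n$ one after another gives a single sequence of bandwidths, independent of $x$, along which the failure occurs. If $K$ is radial then $K_{Uh}=K_{UhU^{T}}$, so for positive definite $h_n$ this sequence can be taken positive definite.
\end{remark}

\subsection{Almost everywhere bias under general bandwidths}

The loss found above is the only one.

\begin{theorem}[Bias formula for Sobolev densities]\label{thm:upper}
Let $f\in W^{k,q}$. For almost every $x$,
\begin{align}\label{eq:upper}
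\bias_f(x,h)=\mu_k(x,h)+o\big(\|h\|^k\Lambda(h)\big)
\end{align}
as $h\to0$ through all invertible matrices. Moreover, there is a function $Nf$ such that for almost every $x$ and all invertible $h$
\begin{align}\label{eq:maximal}
|\bias_f(x,h)|\leqslant\mu_\psi\,Nf(x)\,\|h\|^k\Lambda(h),
\end{align}
and $|\{Nf>\lambda\}|\leqslant C\lambda^{-q}\|D^kf\|_q^q$ for all $\lambda>0$, where $C$ depends only on $d,k,q$.
\end{theorem}

\begin{corollary}[Minimal balance]\label{cor:balance}
Let $\mathcal H$ be a set of invertible matrices that accumulates at $0$ and is closed under left multiplication by rotations. Put $\kappa=\lceil(k+1)q\rceil-2$ if $q>1$, and $\kappa=k$ if $q=1$. As $h\to0$ in $\mathcal H$,
\begin{enumerate}[(a)]
\item the formula \eqref{eq:classical} holds almost everywhere for every density in $W^{k,q}$ if and only if $d\leqslant\kappa+1$ or $s_1/s_{d-\kappa}=O(1)$;
\item the bias tends to zero almost everywhere for every density in $W^{k,q}$ if and only if $\|h\|^k\Lambda(h)=O(1)$.
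\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:Lambda}, the condition in (a) says that $\Lambda(h)=O(1)$. Sufficiency in both parts follows from \Cref{thm:upper}. For necessity, take a sequence $h_n$ along which $\Lambda(h_n)$, respectively $\|h_n\|^k\Lambda(h_n)$, tends to infinity. Apply \Cref{thm:lower} with $\varepsilon_n$ equal to the reciprocal of that quantity, and recall that $\mu_k(x,h)=O(\|h\|^k)$. \qed
\end{proof}

\begin{remark}[Square integrable Hessians]
For $k=q=2$ we get $\kappa=4$. In dimension six, \eqref{eq:classical} requires $s_1/s_2=O(1)$, whereas asymptotic unbiasedness requires only $s_2\geqslant\exp(-Cs_1^{-4})$.
\end{remark}

\begin{remark}[Kernel decay]
Every radial kernel with a finite absolute $k$-th moment satisfies \eqref{eq:kernel}, including kernels made of thin shells as in~\cite{Skorski}. Decay is needed only when $f$ is not Sobolev away from $x$. Indeed, suppose that a density is in $W^{k,q}$ only on an open set. Multiplying by a smooth cutoff gives \eqref{eq:upper} at almost every $x$ of that set, with the extra error $|h|^{-1}\sup_{|u|>\delta/\|h\|}|K(u)|$ for some $\delta=\delta(x)>0$. This is the tail term of~\cite{Skorski}.
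\end{remark}

The proof passes from averages over tubes to averages over planes, then over ellipsoids, and finally to Taylor remainders. We use the following notation. The letters $w,r,\ell,\rho$ denote dyadic numbers (integer powers of two), $n$ denotes a dimension, and $\lesssim$ hides constants depending only on $k$, $q$ and the dimensions. The functions $g,G$ are nonnegative, bounded, Borel and compactly supported. We write $B$ for the unit ball, $S(V)$ for the unit sphere of a subspace $V$, $\avg$ for a normalized integral and $M$ for the Hardy--Littlewood maximal operator. For a unit vector $\theta$ let
\begin{align*}
g_w(y)=\avg_{y+wB}g,\qquad I_rg(x,\theta)=\frac1r\int_0^rg(x+\tau\theta)\dd\tau,
\end{align*}
and let $\Gamma(x,\theta,a)$ be the closed $a$-neighborhood of the segment $[x,x+\theta]$. If $W$ is a uniformly random $j$-dimensional subspace of $\R^d$, polar coordinates give
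\begin{align}\label{eq:polar}
\E\int_WG=c_{d,j}\int_{\R^d}G(y)|y|^{j-d}\dd y .
\end{align}

The first lemma bounds averages over thin tubes by the mass near their axis, up to an error that is small in $L^q$. The counting of pairs in its proof is the classical argument behind the exponent $(n+1)/2$, see~\cite{Drury,Bourgain}.

\begin{lemma}[Tubes of unit length]\label{lem:tubes}
Let $n\geqslant2$ and $1<q<(n+1)/2$. There are $C_0,\eta>0$ such that for every $\rho\leqslant1$ and every $G$ on $\R^n$ the function
\begin{align*}
\mathcal E_\rho G(x)=\sup_{\theta}\Big[\Big(\sum_{w\leqslant\rho}w^{n-q}I_1G_w(x,\theta)^q\Big)^{\frac1q}-C_0\rho^{-\frac1{2q}}\|G\|_{L^q(\Gamma(x,\theta,2n\rho))}\Big]_+
\end{align*}
satisfies $\|\mathcal E_\rho G\|_q\lesssim\rho^\eta\|G\|_q$.\footnote{The bracket is continuous in $(x,\theta)$, so the supremum may be taken over a countable set. This also gives joint measurability when $G$ depends on parameters.}
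\end{lemma}

\begin{proof}
For a dyadic cube $Q$ put $a_Q=|Q|^{1/q}\avg_QG$. The dyadic Carleson embedding theorem states that if a family $\mathcal F$ of dyadic cubes satisfies $\sum_{Q\in\mathcal F,\,Q\subset Q_0}|Q|\leqslant A|Q_0|$ for all dyadic $Q_0$, then $\sum_{\mathcal F}a_Q^q\lesssim A\int_{\bigcup\mathcal F}G^q$. If $\mathcal F$ has at most $J$ cubes of each size, we may take $A=\sum_{i\geqslant0}\min(1,J2^{-in})$, so
\begin{align}\label{eq:carleson}
\sum_{Q\in\mathcal F}a_Q^q\lesssim\log(2J)\int_{\bigcup\mathcal F}G^q .
\end{align}
Let $a_w^{(1)}\geqslant a_w^{(2)}\geqslant\ldots$ be the numbers $a_Q$ for the cubes of side $w$ that meet $\Gamma(x,\theta,w)$, followed by zeros. Put $b_{w,N}(x)=\sup_\theta a_w^{(N)}$. Below $N,J\geqslant1$ are dyadic, and $N_0$ is the dyadic number with $N_0\leqslant\rho^{-1/(2q)}<2N_0$. A point lies in $x+\tau\theta+wB$ for a set of $\tau$ of length at most $2w$, so
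\begin{align*}
w^{n/q-1}I_1G_w(x,\theta)\lesssim\sum_{i\geqslant 1}a_w^{(i)}\leqslant N_0a_w^{(1)}+\sum_{N\geqslant N_0}Nb_{w,N}(x).
\end{align*}
By \eqref{eq:carleson} with $J=1$ we have $\sum_{w\leqslant\rho}(a_w^{(1)})^q\lesssim\int_{\Gamma(x,\theta,2n\rho)}G^q$. Hence, for a suitable $C_0$,
$\mathcal E_\rho G\lesssim\sum_{N\geqslant N_0}N(\sum_{w\leqslant1}b_{w,N}^q)^{1/q}$.
As $q<(n+1)/2$, the lemma will follow from
\begin{align}\label{eq:bN}
\sum_{w\leqslant1}\|b_{w,N}\|_q^q\lesssim N^{-(n+1)/2}\log(2N)\,\|G\|_q^q .
\end{align}

Fix a dyadic unit cube $R$. All cubes relevant to points $x\in R$ lie in a bounded dilate $R^*$ of $R$. List the dyadic cubes of side $w$ in $R^*$ by decreasing $a_Q$, and call the values $\alpha_{w,1}\geqslant\alpha_{w,2}\geqslant\ldots$, again followed by zeros. Let $E_{w,J}$ be the set of $x\in R$ for which some $\Gamma(x,\theta,w)$ meets at least $N$ of the first $J$ cubes. We claim that
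\begin{align}\label{eq:pairs}
|E_{w,J}|\lesssim\min(1,J^2N^{-n-1}).
\end{align}
This is trivial for bounded $N$, so let $N$ be large. Among the cubes meeting a given tube, only $O(1+a)$ lie within distance $aw$ of any one of them. So for $x\in E_{w,J}$, at least $N^2/2$ ordered pairs of the first $J$ cubes meet the tube and have centers at distance at least $cNw$, for a small constant $c$. Write the centers of such a pair as $p_i=x+\tau_i\theta+O(w)$ with $\tau_i\in[0,1]$. Then $|\tau_2-\tau_1|\gtrsim Nw$, and
\begin{align*}
\frac{\tau_2p_1-\tau_1p_2}{\tau_2-\tau_1}=x+O(1/N).
\end{align*}
Thus $x$ is within $O(1/N)$ of the line through $p_1$ and $p_2$. For a given pair this confines $x\in R$ to a set of measure $O(N^{1-n})$. Summing over the pairs gives $N^2|E_{w,J}|\lesssim J^2N^{1-n}$, which proves \eqref{eq:pairs}.

Suppose that $x\in R$ and $b_{w,N}(x)>0$. If $J$ is the least value with $x\in E_{w,2J}$, then $b_{w,N}(x)\leqslant\alpha_{w,J}$. Also, \eqref{eq:carleson} applied to the first $J$ cubes of each size gives $J\sum_w\alpha_{w,J}^q\lesssim\log(2J)\int_{R^*}G^q$. Therefore
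\begin{align*}
\sum_{w\leqslant1}\int_Rb_{w,N}^q&\leqslant\sum_J\sum_{w\leqslant1}|E_{w,2J}|\,\alpha_{w,J}^q
\lesssim\sum_J\min\Big(1,\frac{J^2}{N^{n+1}}\Big)\frac{\log(2J)}{J}\int_{R^*}G^q\\
&\lesssim N^{-(n+1)/2}\log(2N)\int_{R^*}G^q .
\end{align*}
Summing over $R$ gives \eqref{eq:bN}. \qed
\end{proof}

The next lemma is the main estimate. It treats all lengths and all widths together, with no logarithmic loss.

\begin{lemma}[Planes at all scales]\label{lem:planes}
Let $1\leqslant m\leqslant d-1$, $n=d-m+1$ and $1<q<(n+1)/2$. For $g$ on $\R^d$ define
\begin{align*}
S_mg(x)=\sup_r\sup_{\dim V=m}\Big(\avg_{\theta\in S(V)}\sum_{w\leqslant r}(w/r)^{n-q}I_rg_w(x,\theta)^q\Big)^{1/q}.
\end{align*}
Then $|\{S_mg>\lambda\}|\lesssim\lambda^{-q}\|g\|_q^q$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat one large constant $\lambda$. Consider the maximal dyadic cubes $P$ with $\avg_Pg^q>1$. They satisfy $\avg_Pg^q\leqslant2^d$ and $\sum|P|\leqslant\|g\|_q^q$, and $g\leqslant1$ almost everywhere outside them. Let $\Omega$ be the set of points whose distance to some $P$ is at most three times its side, so that $|\Omega|\lesssim\|g\|_q^q$. Let $g^\ell$ be the restriction of $g$ to the cubes $P$ of side $\ell$, and put $G^\ell=\sup_{w\leqslant2\ell}(g^\ell)_w$. Then
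\begin{enumerate}[(i)]
\item $\|G^\ell\|_q\lesssim\|g^\ell\|_q$, and $\int_Q(G^\ell)^q\lesssim\ell^d$ for every cube $Q$ of side $\ell$;
\item $G^\ell=0$ on $x+\ell B$ if $x\notin\Omega$;
\item $(g^\ell)_w(y)\leqslant2^dG^\ell(y+z)$ if $|z|\leqslant w\leqslant\ell$.
\end{enumerate}
Here (i) follows from the maximal theorem, since $G^\ell$ on $Q$ involves only $O(1)$ cubes $P$. The other two properties are immediate.

Fix $x\notin\Omega$ and $w\leqslant r$. Cubes $P$ of side larger than $r$ do not meet $x+2rB$. The function $g-\sum_{\ell>w}g^\ell$ has average $O(1)$ on every ball of radius $w$. Hence
$I_rg_w(x,\theta)\leqslant O(1)+\sum_{w<\ell\leqslant r}I_r(g^\ell)_w(x,\theta)$.
Write $\ell=\rho r$. Since $n>q$, Minkowski's inequality gives
\begin{align}\label{eq:Y}
S_mg(x)\lesssim1+\sum_{\rho\leqslant1}\sup_{r,V}Y,\quad
Y^q=\avg_{\theta\in S(V)}\sum_{w\leqslant\rho r}\Big(\frac wr\Big)^{n-q}I_r(g^{\rho r})_w(x,\theta)^q .
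\end{align}

Fix $\rho,r,V$ and put $G(y)=G^{\rho r}(x+ry)$. Let $W$ be a uniformly random $n$-dimensional subspace. Almost surely $W\cap V$ is a line; let $\theta$ be one of its two unit vectors, chosen at random. By invariance under orthogonal maps preserving $V$, the vector $\theta$ is uniform on $S(V)$. Averaging (iii) over $z\in W\cap wB$ gives
\begin{align*}
I_r(g^{\rho r})_w(x,\theta)\leqslant2^dI_1(G|_W)_{w/r}(0,\theta),
\end{align*}
where the ball averages on the right are taken inside $W$. The tube $\Gamma(0,\theta,2n\rho)$ lies in the slab $\Sigma=\{y:|y|\leqslant1+2n,\ \dist(y,V)\leqslant2n\rho\}$. By the definition of $\mathcal E_\rho$ on $W$,
\begin{align}\label{eq:YZ}
Y^q\lesssim\rho^{-1/2}\,\E\int_{W\cap\Sigma}G^q+Z_{\rho,r}(x)^q,\qquad Z_{\rho,r}(x)^q=\E\big[\mathcal E_\rho(G|_W)(0)^q\big].
\end{align}
By (i) and (ii), $G$ vanishes on $\rho B$ and $G^q$ has integral $O(\rho^d)$ on every cube of side $\rho$. Cover $\Sigma$ by a grid of such cubes and use \eqref{eq:polar} with $n-d=1-m$. This gives
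\begin{align*}
\E\int_{W\cap\Sigma}G^q\lesssim\int_\Sigma G(y)^q(\rho+|y|)^{1-m}\dd y\lesssim\rho^{d-m}\int_{V\cap CB}|v|^{1-m}\dd v\lesssim\rho .
\end{align*}
So the first term in \eqref{eq:YZ} is $O(\rho^{1/2})$. The second does not depend on $V$. Applying \Cref{lem:tubes} on every translate of $W$, and then Fubini's theorem and (i), we get $\|Z_{\rho,r}\|_q\lesssim\rho^\eta\|g^{\rho r}\|_q$. Now \eqref{eq:Y} yields
\begin{align*}
S_mg\lesssim1+\sum_{\rho\leqslant1}\Big(\sum_rZ_{\rho,r}^q\Big)^{1/q}\quad\text{outside }\Omega .
\end{align*}
Since $\sum_\ell\|g^\ell\|_q^q\leqslant\|g\|_q^q$, the sum over $\rho$ has $L^q$ norm $O(\|g\|_q)$. Chebyshev's inequality completes the proof. \qed
\end{proof}

\begin{lemma}[Ellipsoids]\label{lem:ellipsoids}
Let $q>1$, $1\leqslant m\leqslant d-1$ and $\|h\|\leqslant1$. Then
\begin{align*}
\avg_{hB}G\lesssim(s_1\cdots s_m)^{-1/q}\sup_{r\leqslant1}\sup_{\dim V=m}\big(\avg_{\theta\in S(V)}I_rG(0,\theta)^q\big)^{1/q}.
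\end{align*}
\end{lemma}

\begin{proof}
Call the supremum $A$. Let $E\subset V\cap B$ be a centered $m$-dimensional ellipsoid of volume $|E|$. Let $\Theta_r\subset S(V)$ be the set of directions in which its radius lies in $(r/2,r]$. This set has measure $O(|E|r^{-m})$, so polar coordinates and H\"older's inequality give
\begin{align*}
\int_EG\lesssim\sum_{r\leqslant1}r^m\int_{\Theta_r}I_rG(0,\theta)\dd\theta\lesssim A\sum_{r\leqslant1}r^m\big(|E|r^{-m}\big)^{1-1/q}\lesssim A|E|^{1-1/q}.
\end{align*}
Take $E=h(B\cap V_0)$, where $V_0$ is a uniformly random $m$-dimensional subspace. By \eqref{eq:polar},
\begin{align*}
\avg_{hB}G\lesssim\int_BG(hu)|u|^{m-d}\dd u\lesssim\E\avg_EG\lesssim A\,\E|E|^{-1/q}.
\end{align*}
To bound the last expectation we may assume that $h=\diag(s_1,\ldots,s_d)$, and that $V_0$ is the column space of a standard Gaussian $d\times m$ matrix $X$. If $X_0$ is its top $m\times m$ block, projecting $E$ on the first $m$ coordinates shows that
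\begin{align*}
|E|\gtrsim s_1\cdots s_m\,|\det X_0|\,\det(X^TX)^{-1/2}.
\end{align*}
The variable $|\det X_0|$ is a product of independent chi variables with $1,\ldots,m$ degrees of freedom, so $\E|\det X_0|^{-a}<\infty$ for $0<a<1$. All positive moments of $\det(X^TX)$ are finite. As $1/q<1$, H\"older's inequality gives $\E|E|^{-1/q}\lesssim(s_1\cdots s_m)^{-1/q}$. \qed
\end{proof}

The function $\Lambda$ appears when the last two lemmas are combined, with a different $m$ for each range of widths.

\begin{lemma}[All bandwidths]\label{lem:all}
Let $q>1$ and put
\begin{align*}
Pg(x,h)=\sum_{w\leqslant\|h\|}w^k\avg_{x+hB}g_w,\qquad P^*g(x)=\sup_h\frac{Pg(x,h)}{\|h\|^k\Lambda(h)}.
\end{align*}
Then $|\{P^*g>\lambda\}|\lesssim\lambda^{-q}\|g\|_q^q$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The operators $S_m$ and $M$ commute with dyadic dilations, so in the pointwise bounds below we may assume $\frac12<\|h\|\leqslant1$. Let $m$ and $n=d-m+1$ be as in \Cref{lem:planes}, and let $\mathcal I$ be a set of widths $w\leqslant1$. Apply \Cref{lem:ellipsoids} to $G=\sum_{w\in\mathcal I}w^kg_w(x+\cdot)$. Write $w^k=w^{(m-t)/q}w^{n/q-1}$ and use H\"older's inequality in $w$. For $w\leqslant r\leqslant1$ we have $w^{n-q}\leqslant(w/r)^{n-q}$, and for $w>r$ we have $I_rg_w(x,\theta)\lesssim Mg(x)$. We obtain
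\begin{align}\label{eq:range}
\sum_{w\in\mathcal I}w^k\avg_{x+hB}g_w\lesssim\gamma_m(\mathcal I)\,(S_mg+Mg)(x),
\end{align}
where
\begin{align*}
\gamma_m(\mathcal I)=(s_1\cdots s_m)^{-1/q}\Big(\sum_{w\in\mathcal I}w^{\frac{m-t}{q-1}}\Big)^{1-1/q}.
\end{align*}

Suppose that $t\geqslant1$. Every $m\leqslant\nu+1$ is allowed, because then $n\geqslant d-t=(k+1)q-1\geqslant3q-1$. Use $\mathcal I_m=\{s_{m+1}<w\leqslant s_m\}$ for $m\leqslant\nu$, and $\mathcal I_{\nu+1}=\{w\leqslant s_{\nu+1}\}$. The sum in $\gamma_m$ is geometric unless $m=t$, in which case it has $O(L(h))$ terms equal to one. So
\begin{align*}
\gamma_m(\mathcal I_m)\lesssim\begin{cases}
(s_1\cdots s_m\,s_{m+1}^{t-m})^{-1/q}\leqslant\phi^t(h)^{-1/q}& m<t,\\
\phi^t(h)^{-1/q}L(h)^{1-1/q}& m=t,\\
(s_1\cdots s_m\,s_m^{t-m})^{-1/q}=\phi^t(h)^{-1/q}& m=\nu+1 .
\end{cases}
\end{align*}
Each of these is $O(\Lambda(h))$. Hence $P^*g\lesssim Mg+\sum_{m\leqslant\nu+1}S_mg$, and \Cref{lem:planes} applies.

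Suppose that $t<1$, so that $\Lambda=1$ and $q>d/(k+1)$. Choose $q_1$ with
\begin{align*}
\max\big(1,\tfrac d{k+1}\big)<q_1<\min\big(q,\tfrac{d+1}2\big).
\end{align*}
The value of $t$ for $q_1$ is also below one. So \eqref{eq:range}, with exponent $q_1$, $m=1$ and all widths, shows that $P^*$ is of weak type $(q_1,q_1)$. It is also sublinear and bounded on $L^\infty$, and the Marcinkiewicz interpolation theorem gives the claim. \qed
\end{proof}

Finally we need two standard facts, which take the place of Taylor's formula.

\begin{lemma}[Sobolev representation and embedding~{\cite[Chapter 4]{BS}}]\label{lem:sobolev}
Let $F$ be smooth.
\begin{enumerate}[(a)]
\item For every ball $B_0\subset\R^d$ there is a polynomial $\pi$ of degree less than $k$ such that for $z\in B_0$ and $0\leqslant j<k$
\begin{align*}
\|D^j(F-\pi)(z)\|\lesssim\int_{B_0}|z-v|^{k-j-d}\|D^kF(v)\|\dd v .
\end{align*}
\item If $Q\subset\R^j$ is a cube of side $s$ and $j\leqslant k$, then $\sup_Q|F|\lesssim\avg_Q(|F|+s^k\|D^kF\|)$.
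\end{enumerate}
\end{lemma}

\begin{proof}[of \Cref{thm:upper}]
Let first $f\in C_c^\infty$ and $g=\|D^kf\|$. Define
\begin{align*}
R_x(y)=f(x+y)-\sum_{j<k}\frac{D^jf(x)(y,\ldots,y)}{j!},\quad
Nf(x)=\sup_h\frac{\avg_{|\omega|=1}|R_x(h\omega)|}{\|h\|^k\Lambda(h)} .
\end{align*}

\emph{Step 1: solid ellipsoids.} Apply \Cref{lem:sobolev}(a) to $f$ on $x+B$. Replacing $f$ by $f-\pi$ does not change $R_x$, and all derivatives of $f-\pi$ of order below $k$ are $O(Mg(x))$ at $x$. Splitting the integral for $j=0$ into dyadic shells gives
\begin{align*}
|R_x(y)|\lesssim Mg(x)+\sum_{w\leqslant2}w^kg_w(x+y)\qquad(|y|\leqslant1).
\end{align*}
The terms with $w\in\{1,2\}$ are again $O(Mg(x))$. Averaging over $hB$ for $\frac12<\|h\|\leqslant1$ and rescaling, we get for every $h$
\begin{align}\label{eq:solid}
\avg_{hB}|R_x|\lesssim\|h\|^kMg(x)+Pg(x,h).
\end{align}

\emph{Step 2: their boundaries.} Rotating coordinates, assume $h=\diag(s_1,\ldots,s_d)$. We use the fact that the first $d-2$ coordinates of a uniform unit vector $\omega$ are uniform in the unit ball $B'$ of $\R^{d-2}$.

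Let $q>1$. Put $s=s_{d-1}$ and
\begin{align*}
\Pi=\diag(s_1,\ldots,s_{d-2})B'\times[-s,s]^2,\qquad \tilde h=4\diag(s_1,\ldots,s_{d-2},s,s).
\end{align*}
\Cref{lem:sobolev}(b) in the last two variables gives
\begin{align*}
\avg_{|\omega|=1}|R_x(h\omega)|\lesssim\avg_\Pi|R_x|+s^k\avg_{x+\Pi}g .
\end{align*}
Take $w\in(s/2,s]$. Then $\Pi+wB\subset\tilde hB$, and $\Pi$ and $\tilde hB$ have comparable volumes. So the right side is $\lesssim\avg_{\tilde hB}|R_x|+w^k\avg_{x+\tilde hB}g_w$, which by \eqref{eq:solid} is $\lesssim\|h\|^kMg(x)+Pg(x,\tilde h)$. Since $\nu+1\leqslant d-1$, we have $\Lambda(\tilde h)=\Lambda(h)$. Hence $Nf\lesssim Mg+P^*g$.

Let $q=1$, and rescale so that $\|h\|=1$. Put $j=\min(k,d)\geqslant2$, so that $d-j=\max(t,0)$. The first $d-j$ coordinates of $h\omega$ have a density $\lesssim(s_1\cdots s_{d-j})^{-1}=\Lambda(h)$. \Cref{lem:sobolev}(b) in the last $j$ variables gives
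\begin{align*}
\avg_{|\omega|=1}|R_x(h\omega)|\lesssim\Lambda(h)\int_{[-1,1]^d}\big(|R_x(y)|+g(x+y)\big)\dd y\lesssim\Lambda(h)Mg(x).
\end{align*}
The last step is \eqref{eq:solid} for the scalar bandwidth $\sqrt d$, for which $Pg\lesssim Mg$. Hence $Nf\lesssim Mg$.

In both cases \Cref{lem:all} and the maximal theorem give $|\{Nf>\lambda\}|\lesssim\lambda^{-q}\|D^kf\|_q^q$.

\emph{Step 3: the kernel and general $f$.} Since $\Lambda$ is scale invariant, polar coordinates give
\begin{align}\label{eq:final}
\int\psi(|u|)\,|R_x(-hu)|\dd u\leqslant\mu_\psi\,Nf(x)\,\|h\|^k\Lambda(h).
\end{align}
For $f\in W^{k,q}$ choose $f_i\in C_c^\infty$ converging to $f$ in $W^{k,q}$ and also, together with their derivatives up to order $k$, outside a null set. Put $Nf=\liminf Nf_i$. By Fatou's lemma the weak type bound persists, and \eqref{eq:final} holds for all $x$ outside that null set and all invertible $h$. The kernel has order $k$, so $\bias_f(x,h)=\int K(u)R_x(-hu)\dd u$. This proves \eqref{eq:maximal}.

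It remains to show that
\begin{align*}
\Delta f(x)=\limsup_{h\to0}\frac{|\bias_f(x,h)-\mu_k(x,h)|}{\|h\|^k\Lambda(h)}
\end{align*}
vanishes almost everywhere. For $f_i$, the Taylor remainder after the terms of order $k$ is $O(|y|^k\min(1,|y|))$, so $\Delta f_i=0$ by dominated convergence. Therefore, almost everywhere,
\begin{align*}
\Delta f\leqslant\Delta(f-f_i)\lesssim\mu_\psi\big(N(f-f_i)+\|D^k(f-f_i)\|\big).
\end{align*}
The right side tends to zero in measure, which proves \eqref{eq:upper}. \qed
\end{proof}

\begin{remark}[The role of rotations]
If $q>1$ and only diagonal $h$ are allowed, then $\avg_{x+hB}g_w$ is at most a constant times the strong maximal function of $g$. The proof above then gives \eqref{eq:classical} almost everywhere with no balance at all. So the restriction in \Cref{cor:balance} comes entirely from letting the axes of the bandwidth turn.
\end{remark}

\end{document}
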